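# The maximum likelihood estimator over a Hölder class in a Gaussian white noise model: existence and asymptotic distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Gaussian white noise likelihood is unbounded on a Hölder ball of exponent $\alpha\le 1/2$. It is shown that the likelihood equation nevertheless has exactly one solution, for every $\alpha\in(0,1)$ and every continuous observed path. The solution is continuous in the path and is the limit of the sieved estimators along arbitrary grids. Its pointwise asymptotic distribution is derived. The limit is symmetric, non-Gaussian and free of the true function, and it also governs least squares regression with errors of finite variance. The main tool is a topological form of the monotonicity of normal cones, which needs no stochastic integral.

*AMS subject classifications:* 62G08, 62G20, 62E20, 49Q22.

*Keywords and phrases.* Maximum likelihood, Hölder class, non-Donsker class, sieve, concave transport cost.

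## 1 Introduction and preliminaries

Fix $\alpha\in(0,1)$, and suppose that we observe
$$dX^n_t=\theta_0(t)\,dt+n^{-1/2}dW_t,\qquad X_0^n=0,\quad t\in[0,1],$$
where $W$ is a standard Wiener process. The unknown function lies in
$$\Theta=\{\theta:[\theta]\le1\},\qquad [\theta]=\sup_{x\ne y}\frac{|\theta(x)-\theta(y)|}{|x-y|^\alpha},$$
and the log-likelihood is proportional to $M^n(\theta)=\int\theta\,dX^n-\frac12\int\theta^2dt$.

Nishiyama (1997, Section 5) obtained the rate $n^{\alpha/(2\alpha+1)}$ for sieved maximizers of $M^n$ when $\alpha>1/2$. He derived limit distributions only for Euclidean parameters, since in infinite dimension a rate does not make the local parameter tight. The restriction on $\alpha$ also has a real cause. Let $\tau_{jk}$ be the tent of height one on the $k$-th dyadic interval of length $2^{-j}$. For a small $c>0$, all finite sums $\sum\pm c2^{-j\alpha}\tau_{jk}$ are uniformly bounded and lie in $\Theta$. With the signs of $\int\tau_{jk}dW$, level $j$ contributes the order $n^{-1/2}2^{j(1/2-\alpha)}$ to $M^n$. Thus $\sup_\Theta M^n=\infty$ almost surely when $\alpha\le1/2$.

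This paper constructs the maximum likelihood estimator for every $\alpha\in(0,1)$ and finds its asymptotic distribution.

Given a finite signed measure $\nu$ and a finite positive measure $\mu\ne0$, call any maximizer over $\Theta$ of
$$\int\theta\,d\nu-\frac12\int\theta^2d\mu$$
a *fit* to $(\nu,\mu)$. Fits exist by the Arzelà–Ascoli theorem. The *residual* of a fit is $\rho=\nu-\theta\mu$.

**Example 1. Sieved MLE.** For a grid $0=t_0<\dots<t_k=1$, let $\nu$ and $\mu$ put masses $X^n_{t_i}-X^n_{t_{i-1}}$ and $t_i-t_{i-1}$ at $t_i$. The fitted values maximize $M^n$ over the step functions whose values obey the Hölder constraint on the grid.

**Example 2. Regression.** Let $Y_i=\theta_0(i/n)+\epsilon_i$, $1\le i\le n$, with i.i.d. errors of mean zero and variance one. Masses $Y_i/n$ and $1/n$ at $i/n$ give the least squares estimator.

To state the likelihood equation, call a pair $(x,y)$ with $x\ne y$ *taut* for $\theta$ if $\theta(x)-\theta(y)=|x-y|^\alpha$. Its *source* is $x$, its *sink* is $y$, and its *length* is $|x-y|$. Put
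$$e_{xy}(t)=\mathbf 1_{\{x\le t\}}-\mathbf 1_{\{y\le t\}}.$$
Let $\mathcal N_0(\theta)$ consist of the finite non-negative combinations of the $e_{xy}$ over taut pairs, and let $\mathcal N(\theta)$ be its closure in the uniform norm $\|\cdot\|$. The *likelihood equation* for a path $X$ is the integrated Lagrange condition
$$X-\int_0^{\cdot}\theta(s)\,ds\in\mathcal N(\theta).\tag{1}$$

Let us recall some related work. Rates under entropy conditions go back to Van de Geer (1990) and Birgé and Massart (1993). The latter also built a subset of a Hölder ball with $\alpha<1/2$ on which minimum contrast estimators are suboptimal; that example does not concern the full ball. Kur, Dagan and Rakhlin (2019) and Han (2021) found non-Donsker classes on which such estimators are optimal. Kur, Putterman and Rakhlin (2023) showed that, for convex classes, the variance of least squares is at most of minimax order. Two recent preprints [18, 19] give rates for Lipschitz regression.

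Limit distributions are known under monotonicity (Prakasa Rao (1969)) and convexity (Groeneboom, Jongbloed and Wellner (2001)). Those constraints are local, whereas a Hölder constraint links every pair of points. We know of no earlier limit distribution for the present estimator for any $\alpha\in(0,1)$, and of no construction of it in continuous time for $\alpha\le1/2$.

**Theorem 1.1** *Let $X$ be any continuous function on $[0,1]$ with $X_0=0$, and put $\gamma=\alpha/(1+\alpha)$.*

(i) *Equation (1) has exactly one solution in $\Theta$, denoted by $\Pi X$.*

(ii) *If $X'$ is another such function and $\|X-X'\|<1$, then $\|\Pi X-\Pi X'\|\le18\|X-X'\|^{\gamma^2}$.*

(iii) *If $\nu_k[0,t]\to X_t$ and $\mu_k[0,t]\to t$ uniformly in $t$, then any fits to $(\nu_k,\mu_k)$ converge uniformly to $\Pi X$.*

In particular, the estimators of Example 1 converge to $\Pi X^n$ for every path and every sequence of grids with vanishing mesh. When $\alpha>1/2$, $\Pi X^n$ is almost surely the ordinary maximizer of $M^n$. Indeed, by the inequality of Young (1936), the criteria of mollified paths then converge to $M^n$ uniformly on bounded subsets of $\Theta$.

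**Theorem 1.2** *There is a continuous stationary process $\xi$ on $\mathbb R$, whose law depends only on $\alpha$, with the following properties. Suppose that $[\theta_0]<1$, put $h_n=n^{-1/(2\alpha+1)}$, and let $\widehat\theta_n$ be one of:*

(a) *$\Pi X^n$;*

(b) *a measurable fit in Example 1, with $t_i=i/k_n$ and $k_nh_n\to\infty$;*

(c) *a measurable fit in Example 2.*

(i) *If $t_*\in(0,1)$ satisfies*
$$\theta_0(t)-\theta_0(t_*)=o(|t-t_*|^\alpha)\quad\text{as }t\to t_*,\tag{2}$$
*then for every $T>0$*
$$n^{\alpha/(2\alpha+1)}(\widehat\theta_n-\theta_0)(t_*+h_n\,\cdot)\Longrightarrow\xi\quad\text{in }C[-T,T].$$

(ii) *The processes $\xi$ and $-\xi$ have the same law, $E\xi(0)^2>0$, and $P(|\xi(0)|>\lambda)\le C\exp(-c\lambda^{2+1/\alpha})$ for some $C,c>0$. In particular, $\xi(0)$ is not Gaussian.*

(iii) *In cases* (a) *and* (b)*, if (2) holds for almost every $t_*$, then for every $p\ge1$*
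$$n^{p\alpha/(2\alpha+1)}E\int_0^1|\widehat\theta_n-\theta_0|^pdt\longrightarrow E|\xi(0)|^p.$$

Condition (2) holds wherever $\theta_0$ is differentiable. For a ball of radius $L$ and noise level $\sigma$, scaling gives the same limit with $h_n=(\sigma^2/nL^2)^{1/(2\alpha+1)}$ and the error divided by $Lh_n^\alpha$. We do not treat the boundary case $[\theta_0]=1$, and we have no closed formula for the law of $\xi(0)$.

Section 2 proves a deterministic inequality which gives uniqueness and continuity, and Section 3 proves existence. Section 4 shows that a fit depends only weakly on distant data. This replaces the tightness step of the usual argmax argument, and Theorem 1.2 is deduced in Section 5. Defining a solution by continuity in the driving path follows the example of Lions and Souganidis (1998); other borrowed ideas are credited where they occur.

The notation $\Theta$, $\mathcal N$ and $\Pi_I$ is also used on a general compact interval $I$, with paths normalized to vanish at its left end. The maps $\theta\mapsto h^{-\alpha}\{\theta(t_*+h\,\cdot)-c\}$ preserve $[\theta]$ and taut pairs. Hence fits and equation (1) are equivariant under them, and Theorem 1.1 transfers to $I$ with constants depending on its length $|I|$. Measures on $I$ are extended by zero.

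## 2 Monotonicity inequality for Hölder constraints

The usual stability proof for a projection uses $\int(\theta-\theta')\,d(\rho-\rho')\ge0$. For $\alpha\le1/2$ this integral has no meaning in white noise. We use the following stronger inequality.

**Theorem 2.1** *Let $\theta,\theta'\in\Theta$, $S\in\mathcal N_0(\theta)$ and $S'\in\mathcal N_0(\theta')$. Put $u=\theta-\theta'$ and $v=S-S'$, with $v(0-)=0$. Then, for all non-decreasing $\varphi,\psi:\mathbb R\to\mathbb R$,*
$$\sum_x\psi(u(x))\{\varphi(v(x))-\varphi(v(x-))\}\ge0.\tag{3}$$

For indicator functions, (3) says that the closed curve $(v,u)$ winds in one direction only around each point of the plane. Unlike an integral, a winding number is stable under uniform perturbations.

The proof places the metric $|x-y|^\alpha$ on the boundary of a planar network and uses a stream function. For planar realizations of such metrics see Chang and Ophelders (2020). Stream functions were used for transport between boundary points by Górny, Rybka and Sabra (2017).

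*Proof.* Let $x_1<\dots<x_m$ be the ends of the pairs used in $S$ and $S'$, and let $\ell_1<\dots<\ell_p$ be their distinct lengths. Put
$$a_0=0,\qquad a_j=\tfrac12(1-\alpha)\ell_j^\alpha,\qquad b_j=\alpha\ell_j^{\alpha-1}.$$
Then $a_j$ increases, $b_j$ decreases, and $r^\alpha\le2a_j+b_jr$ with equality at $r=\ell_j$.

Form a graph on the vertices $(i,j)$, $1\le i\le m$, $0\le j\le p$. For $j\ge1$, join $(i,j-1)$ to $(i,j)$ by an edge of length $a_j-a_{j-1}$, and $(i,j)$ to $(i+1,j)$ by an edge of length $b_j(x_{i+1}-x_i)$. Identify $(i,0)$ with $x_i$. A path from $x_i$ to $x_{i'}$ whose highest row is $j\ge1$ has length at least
$$2a_j+b_j|x_i-x_{i'}|\ge|x_i-x_{i'}|^\alpha.$$
Hence $\theta$ and $\theta'$ are 1-Lipschitz for the graph distance. Extend them to 1-Lipschitz functions on all vertices.

For each pair of length $\ell_j$ in $S$, send its coefficient from the source up to row $j$, along that row, and down to the sink. This route has length $\ell_j^\alpha$. Since the pair is taut, $\theta$ drops by the full length of every edge on the route. Let $F$ be the resulting net flow, and define $F'$ from $S'$ likewise.

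Suppose that $F-F'$ is positive on an oriented edge. Then either $F>0$ there and $\theta$ drops by the full length, or $F'<0$ and $\theta'$ rises by the full length. In both cases $u$ does not increase along the edge.

Let $V(i,j)$ be the total of $F-F'$ from column $i$ to column $i+1$ in the rows $\ge j$. Set $V=0$ when $i\in\{0,m\}$ or $j=p+1$. Then $V(i,1)=v(x_i)$. By conservation above the bottom row, $F-F'$ equals
$$V(i,j)-V(i,j+1)\ \text{ on }(i,j)\to(i+1,j),\qquad V(i,j)-V(i-1,j)\ \text{ on }(i,j-1)\to(i,j).$$

Replace $V$ by $\varphi(V)$ in these formulas. The new flow is still conserved at each $(i,j)$ with $j\ge1$, since the amount entering from the left and below and the amount leaving to the right and above both equal $\varphi(V(i,j))-\varphi(V(i-1,j+1))$. On each edge the new flow vanishes or has the sign of $F-F'$. Its product with the drop of $\psi(u)$ is therefore non-negative. On summing over all edges, only the bottom vertices contribute, and the sum is the left side of (3). □

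**Corollary 2.2** *Let $S\in\mathcal N(\theta)$, $S'\in\mathcal N(\theta')$, $u=\theta-\theta'$ and $z(t)=-\int_0^tu$. If $\|S-S'-z\|<\varepsilon\le1$, then $\|u\|\le18\varepsilon^{\gamma^2}$.*

*Proof.* The hypothesis is strict, so we may assume that $S\in\mathcal N_0(\theta)$ and $S'\in\mathcal N_0(\theta')$. Put $v=S-S'$. Both $v(t)$ and $v(t-)$ are within $\varepsilon$ of $z(t)$. Also $z(0)=0$, and $|z(1)|<\varepsilon$ because $v(1)=0$. Let $Z=z(\{u=0\})$ be the set of critical values of $z$.

We claim that every $c$ with $2\varepsilon<c<\max z$ is within $\varepsilon$ of $Z$. Suppose not, and apply (3) with $\varphi=\mathbf 1_{(c,\infty)}$ and $\psi=\mathbf 1_{(0,\infty)}$. Consider a component of $\{u>0\}$ with ends $s<t$. Each end $r$ is a zero of $u$ or belongs to $\{0,1\}$. Hence $|z(r)-c|>\varepsilon$ and
$$\varphi(v(r))=\varphi(v(r-))=\varphi(z(r)).$$
The terms of (3) from this component thus telescope to $\varphi(z(t))-\varphi(z(s))$. This is at most zero, because $z$ decreases on the component.

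Now let $r$ be the first point after a maximizer of $z$ at which $z=c$. Then $z'(r)\le0$ and $u(r)\ne0$, so $u(r)>0$. The component containing $r$ contributes $-1$. This contradicts (3) and proves the claim.

Divide $[0,1]$ into $k$ equal intervals. On an interval containing a zero of $u$, the oscillation of $z$ is at most $2k^{-1-\alpha}$. The claim therefore gives
$$\max z\le2\varepsilon+k(2k^{-1-\alpha}+2\varepsilon)\le8\varepsilon^\gamma\qquad\text{for }k=\lceil\varepsilon^{-1/(1+\alpha)}\rceil.$$
Exchanging $\theta$ and $\theta'$ yields $\|z\|\le8\varepsilon^\gamma$. Comparing $u$ with its mean over an interval of length $r\le1$, we get $\|u\|\le16\varepsilon^\gamma/r+2r^\alpha$. Take $r=\varepsilon^{\gamma/(1+\alpha)}$. □

## 3 Existence of the non-parametric MLE

Three lemmas are needed. Write $S_\rho(t)=\rho(-\infty,t]$.

**Lemma 3.1** *Let $\theta$ be a fit on $I$ with residual $\rho$. Then $\rho(I)=0$, and there is a measure $\pi$, carried by the taut pairs of $\theta$, with marginals $\rho^+$ and $\rho^-$. Moreover, $\int e_{xy}\,d\pi\in\mathcal N(\theta)$ for every finite measure $\pi$ carried by taut pairs.*

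*Proof.* By the first-order condition, $\theta$ maximizes $f\mapsto\int f\,d\rho$ over $\Theta$. Adding constants shows that $\rho(I)=0$. The Kantorovich–Rubinstein theorem (Villani (2003), Theorems 1.3 and 1.14) states that this maximum equals the minimum of $\int|x-y|^\alpha d\pi$ over measures with marginals $\rho^\pm$, and that the minimum is attained. For a minimizer, $\theta(x)-\theta(y)=|x-y|^\alpha$ holds $\pi$-almost everywhere. The diagonal has no mass, since $\rho^+\perp\rho^-$.

The last assertion follows by sampling pairs from the normalized $\pi$ and applying the Glivenko–Cantelli theorem to both marginals. □

We call the measure in the first assertion a *plan*; it satisfies $S_\rho=\int e_{xy}\,d\pi$. The *span* of a pair is the closed interval between its ends. The pair *covers* $t$ if $x\wedge y\le t<x\vee y$.

The next lemma rests on the no-crossing rule for concave costs (McCann (1999)). Holroyd, Pemantle, Peres and Schramm (2009) used nesting in a similar way to count long edges of stable matchings.

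**Lemma 3.2** *Put $q=1-2^{1-1/\alpha}\in(0,1)$. Let $\pi$ be a plan, let $L>0$, and let $J$ range over the subintervals of $[t-L,t+L]$, including the empty one.*

(i) *The $\pi$-mass of the pairs which cover $t$ and have length in $[qL,L]$ is at most $\sup_J\rho(J)$.*

(ii) $\big|\int_{|x-y|\le L}e_{xy}(t)\,d\pi\big|\le2\sup_J|\rho(J)|$.

*Proof.* Two taut pairs $(x,y)$ and $(x',y')$ satisfy
$$|x-y|^\alpha+|x'-y'|^\alpha\le|x-y'|^\alpha+|x'-y|^\alpha.\tag{4}$$
This has three consequences.

1. No point is both a source and a sink, by strict subadditivity of $r^\alpha$.
2. Two spans $[s,r]$ and $[s',r']$ cannot satisfy $s<s'<r<r'$. For equal directions this would contradict strict concavity, and for opposite directions it would contradict monotonicity.
3. Nested pairs of opposite directions and lengths $\ell'\le\ell$ satisfy $\ell'<q\ell$. Indeed, (4) gives $\ell^\alpha<2\{(\ell-\ell')/2\}^\alpha$.

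By fact 2, the pairs covering $t$ are nested.

(i) It suffices to bound $\pi(K)$ for a non-empty compact set $K$ of taut pairs of the stated kind. By fact 3 they all have the same direction. Suppose that the sources are on the left; the other case is its mirror image. Let $(x,y)$ be the longest pair in $K$ and $(x',y')$ the shortest, so that $x\le x'<y'\le y$.

Consider any taut pair with sink in $[x,x']$. By fact 1 the sink lies in $(x,x')$. By fact 2 its source lies neither outside $[x,y]$ nor in $(x',y')$. By fact 3 it does not lie in $[y',y]$. So the source is in $[x,x']$. Thus no mass enters $[x,x']$ from outside, while every pair in $K$ leaves it. Hence $\pi(K)\le\rho[x,x']$.

(ii) If any taut pair of length at most $L$ covers $t$, there is a longest one, by nesting and continuity. Let $[s,r]$ be its span. The integral in (ii) equals that of $\mathbf 1_{[s,t]}(x)-\mathbf 1_{[s,t]}(y)$ over the pairs with span inside $[s,r]$. By fact 2, these include every taut pair with an end in $(s,t]$. So the integral differs from $\rho(s,t]$ by at most $|\rho\{s\}|$. □

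**Lemma 3.3** *Let $\theta_k$ be fits on $[0,1]$ with residuals $\rho_k$. Suppose that $\theta_k\to\theta$ and $S_{\rho_k}\to S$ uniformly, where $S$ is continuous and $S(0)=0$. Then $S\in\mathcal N(\theta)$.*

*Proof.* Fix $L>0$, and let $\pi_k^L$ be the restriction of a plan for $\rho_k$ to lengths greater than $L$. By Lemma 3.2(ii),
$$\limsup_k\Big\|S_{\rho_k}-\int e_{xy}\,d\pi_k^L\Big\|\le2\omega(L),$$
where $\omega$ is the modulus of continuity of $S$.

Finitely many intervals $[q^{j+1},q^j]$ cover $(L,1]$. By Lemma 3.2(i), the $\pi_k^L$-mass covering $t$ is therefore bounded uniformly in $k$ and $t$. Integrating over $t$ bounds the total mass of $\pi_k^L$. A subsequence thus converges weakly to a measure $\pi$, which is carried by taut pairs of $\theta$ of length at least $L$.

Along this subsequence, $\int e_{xy}(t)\,d\pi_k^L\to\int e_{xy}(t)\,d\pi$ for all but countably many $t$. The limit is right-continuous and, like $S$, vanishes at $t=1$. Hence $\|S-\int e_{xy}\,d\pi\|\le2\omega(L)$. Apply Lemma 3.1 and let $L\downarrow0$. □

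*Proof of Theorem 1.1.* Corollary 2.2 gives uniqueness, and the bound (ii) for any two solutions.

Let $\theta_k$ be fits as in (iii). Since $\int\theta_kd\mu_k=\nu_k[0,1]$, they are uniformly bounded, and hence relatively compact. Along a subsequence converging to some $\theta$, we have $S_{\rho_k}\to X-\int_0^\cdot\theta$ uniformly. By Lemma 3.3, $\theta$ solves (1). Uniqueness then gives convergence of the whole sequence. Finally, sequences as in (iii) exist for every $X$, by the construction of Example 1. □

## 4 Localization of fits

We now work in the units of the local parameter, in which the interval is long and the noise has unit size.

**Assumption 4.1** *We have $|I|\ge1$, $\kappa\in(0,1]$, $\delta\in[0,1/2]$, $p\ge1$ and $\nu=\vartheta\mu+\zeta$, where $\vartheta$ and $\mu$ are deterministic and:*

**(A)** $[\vartheta]\le1-\kappa$.

**(B)** *$|\mu(J)-|J||\le\delta$ for all intervals $J\subset I$. If $\delta>0$, then $\mu$ and $\zeta$ are carried by a set whose points are at least $\delta$ apart.*

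**(C)** *For every interval $J$, the supremum of $|\zeta(J')|$ over subintervals $J'\subset J$ has $L^p$-norm at most $B\sqrt{|J|+\delta}$.*

For a fit $\theta$ write $u=\theta-\vartheta$, so that $\rho=\zeta-u\mu$ and $[u]\le2$. By **(A)**, every taut pair satisfies
$$u(x)-u(y)\ge\kappa|x-y|^\alpha.\tag{5}$$
The exceptional events below are defined through $\zeta$ alone, so the bounds hold simultaneously for all fits and plans.

**Proposition 4.1** *Under Assumption 4.1 there are constants $A,C$, depending only on $\alpha$ and $\kappa$, such that for $z\in I$ and $\lambda\ge A$*
$$P(|u(z)|\ge\lambda)\le\big(CB\lambda^{-1-1/(2\alpha)}\big)^p+\big(CB\lambda^{-1}|I|^{-1/2}\big)^p.$$

*Proof.* Define
$$H(t,L)=\sum_{j\ge0:\ q^jL\ge\delta}\ \sup_{J\subset[t-q^jL,\,t+q^jL]}|\zeta(J)|.$$
By **(C)**, its $L^p$-norm is at most $CB\sqrt L$. Put $D=2(5/\kappa)^{1/\alpha}$ and $A=4(D+2)^\alpha$. By a change of signs, it suffices to treat the event $u(z)\ge\lambda$.

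As in the principle of Ekeland (1974), let $x_0$ maximize $u(x)-\frac\kappa2|x-z|^\alpha$ over $I$, and put $M=u(x_0)$. Then
$$M\ge\lambda+\tfrac\kappa2|x_0-z|^\alpha,\qquad u(x)\le M+\tfrac\kappa2|x-x_0|^\alpha\quad\forall x\in I.\tag{6}$$
Choose $\ell\in\{1,2,4,\dots\}$ with $A\ell^\alpha\le M<A(2\ell)^\alpha$. Then $\ell>\frac12(\lambda/A)^{1/\alpha}$ and $|x_0-z|\le C\ell$. By the choice of $A$,
$$u(x)\ge M/2\qquad\text{whenever }|x-x_0|\le(D+2)\ell.\tag{7}$$

If $\ell>|I|$, then (7) holds throughout $I$, and $\rho(I)=0$ gives $\zeta(I)\ge\lambda|I|/4$. Markov's inequality yields the second term of the bound.

Suppose that $\ell\le|I|$. Choose $s,t\in z+\ell\mathbb Z$ with
$$x_0-2\ell\le s<x_0-\ell,\qquad x_0+\ell\le t<x_0+2\ell,$$
and put $J=(s,t]$. Then $\mu(J)\ge\ell/2$. If a taut pair $(x,y)$ has $y\in J$, then (5) and (6) give
$$\kappa|x-y|^\alpha\le\tfrac\kappa2\{|x-y|^\alpha+(2\ell)^\alpha\}+2(2\ell)^\alpha,$$
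so that $|x-y|\le D\ell$.

All mass entering $J$ is therefore carried by pairs of length at most $D\ell$ which cover $s$ or $t$. On the region in (7) we have $\rho\le\zeta$, and a plan gives no mass to lengths below $\delta$. Lemma 3.2(i) thus yields
$$-\rho(J)\le H(s,D\ell)+H(t,D\ell).$$
On the other hand, $-\rho(J)\ge M\ell/4-\zeta(J)$ and $|\zeta(J)|\le H(t,D\ell)$. Hence
$$A\ell^{1+\alpha}\le12\max_{|i|\le C}H(z+i\ell,D\ell).$$
For fixed $\ell$ this has probability at most $(CB\ell^{-\alpha-1/2})^p$. Sum over dyadic $\ell>\frac12(\lambda/A)^{1/\alpha}$. □

Let $\Lambda(t)$ be the supremum of the lengths of the taut pairs covering $t$, taken as zero if there are none. Let $G(t)$ be their mass under a plan.

**Proposition 4.2** *For every $\varepsilon>0$ there is $K=K(\alpha,\kappa,B,\varepsilon)\ge1$ such that, under Assumption 4.1, for each $t\in I$ we have $\max\{|u(t)|,\Lambda(t),G(t)\}\le K$ with probability at least $1-\varepsilon$.*

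*Proof.* We may take $p=1$. Proposition 4.1 bounds $|u(t)|$.

Suppose that a taut pair of length in $[2^k,2^{k+1})$ covers $t$. By (5), $|u|\ge\kappa2^{k\alpha}/2$ at one of its ends. Hence $|u|\ge\kappa2^{k\alpha}/4$ at a point of a fixed net of $I\cap[t-2^{k+1},t+2^{k+1}]$ with mesh $(\kappa/8)^{1/\alpha}2^k$. The size of this net is bounded independently of $k$. For large $k$, the probability is therefore at most $CB2^{-k\alpha}$. Summing over $k$ bounds $\Lambda(t)$.

Finally, suppose that $|u(t)|\vee\Lambda(t)\le K_0$, where $K_0\ge1$. Then $|u|\le3K_0$ within distance $K_0$ of $t$. Lemma 3.2(i) and **(B)** give
$$G(t)\le H(t,K_0)+9K_0^2/(1-q),$$
and Markov's inequality completes the proof. □

**Theorem 4.3** *For $T>0$ and $\eta\in(0,1)$ there are $R_0$ and $\delta_0>0$, depending only on $\alpha,\kappa,B,T,\eta$, with the following property. Let $(\nu,\mu)$ satisfy Assumption 4.1 with $\delta\le\delta_0$. Let $\theta$ and $\theta'$ be fits to its restrictions to two deterministic intervals, both containing $[-R_0,R_0]$. Then*
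$$P\Big(\sup_{[-T,T]}|\theta-\theta'|>\eta\Big)\le\eta.$$

*Proof.* Take $K$ from Proposition 4.2 with $\varepsilon=\eta/12$. Call $t$ *good* if its conclusion holds at $t$ for both fits. Put $g=\theta-\theta'$ and $g^*(t)=\max_{|x-t|\le K}|g(x)|$. At a good point, $g^*(t)\le4K$.

Let $s<t$ be good, with $[s-K,t+K]$ in both intervals, and put $f=g\mathbf 1_{(s,t]}$. The residuals differ by $-g\mu$ on $(s,t]$, so the two plans satisfy
$$-\int_{(s,t]}g^2d\mu=\int\{f(x)-f(y)\}\,d\pi-\int\{f(x)-f(y)\}\,d\pi'.$$
We have $g(x)\ge g(y)$ on taut pairs of $\theta$, and the reverse on taut pairs of $\theta'$. So pairs with both ends in $(s,t]$ contribute non-negatively to the right side. A pair with exactly one end there covers $s$ or $t$. Therefore
$$\int_{(s,t]}g^2d\mu\le2K\{g^*(s)+g^*(t)\}\le16K^2.\tag{8}$$

Next, for $\lambda\in(0,1]$ put $r(\lambda)=(\lambda/4)^{1/\alpha}$ and $m(\lambda)=\lambda^2r(\lambda)/4$. Since $[g]\le2$, condition **(B)** gives, whenever $\delta\le r(\lambda)$,
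$$|g(x)|\ge\lambda\quad\Longrightarrow\quad\int_{[x-1,x+1]}g^2d\mu\ge m(\lambda).\tag{9}$$
Choose $\lambda\le\eta$ with $4K\lambda<m(\eta)$, and then an integer $N$ with $Nm(\lambda)>16K^2$. Set
$$\delta_0=r(\lambda),\qquad t_i=T+i(2K+3),\qquad R_0=t_{2N+1}+K.$$

Each point fails to be good with probability at most $2\varepsilon$. By Markov's inequality, the following hold together with probability at least $1-12\varepsilon$: both points $\pm t_{2N+1}$ are good, at least $N$ of $t_1,\dots,t_{2N}$ are good, and at least $N$ of their negatives are good.

On this event, apply (8) at $\pm t_{2N+1}$. The intervals $[t_i-K-1,t_i+K+1]$ are disjoint. By (9) and the choice of $N$, some good $t_i$ has $g^*(t_i)<\lambda$, and so does some good $-t_j$. Applying (8) again at these two points gives
$$\int_{[-T-1,T+1]}g^2d\mu\le4K\lambda<m(\eta).$$
By (9), $|g|<\eta$ on $[-T,T]$. □

## 5 Asymptotic distribution

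Let $W$ now be a two-sided Wiener process, and put $W^r(t)=r^{-1}\int_0^rW(t+s)\,ds$. The exponential maximal inequality for continuous martingales (Nishiyama (1997), Lemma 2.4) and Minkowski's inequality show that $\zeta=dW^r$ satisfies **(C)** for every $p\ge1$, with $\delta=0$ and $B=C\sqrt p$, uniformly in $r$.

By Theorem 1.1(iii), the fits to $(\vartheta\,dt+dW^r,dt)$ converge uniformly to $\Pi_I(\int\vartheta+W)$ as $r\downarrow0$. Consequently Theorem 4.3, and Proposition 4.1 for the event $\{|u(z)|>\lambda\}$, also hold for these limits.

*Proof of Theorem 1.2.* **Construction of $\xi$.** Take $\vartheta=0$. By Theorem 4.3, $\Pi_IW$ is Cauchy in probability, uniformly on compact sets, as $I\uparrow\mathbb R$. Call the limit $\xi$. It is continuous and does not depend on the exhausting sequence. Since $\Pi_I$ commutes with translations and with a change of sign, $\xi$ is stationary and symmetric.

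**Assertion (ii).** Letting $|I|\to\infty$ in Proposition 4.1 gives
$$P(|\xi(0)|>\lambda)\le\big(C\sqrt p\,\lambda^{-1-1/(2\alpha)}\big)^p.$$
For large $\lambda$, take $p$ to be a small multiple of $\lambda^{2+1/\alpha}$. This proves the tail bound.

Suppose that $E\xi(0)^2=0$. Then $\xi\equiv0$ by stationarity and continuity. Choose $r_k\downarrow0$ so that the fits $\theta_k$ to $(dW^{r_k},dt)$ on $[-k,k]$ tend to zero locally uniformly in probability. By Proposition 4.2, $\Lambda_k(0)$ and $\Lambda_k(1)$ are tight. Since a taut pair satisfies $|x-y|^\alpha=\theta_k(x)-\theta_k(y)$, both tend to zero in probability. Lemma 3.2(ii) and the continuity of $W$ then show that $S_{\rho_k}(0)$ and $S_{\rho_k}(1)$ tend to zero in probability. But their difference $\rho_k(0,1]$ tends to $W(1)-W(0)$, a contradiction.

**Assertion (i).** Write $h=h_n$ and apply the map
$$\theta\mapsto h^{-\alpha}\{\theta(t_*+h\,\cdot)-\theta_0(t_*)\}.$$
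The new domain is $I_n=[-t_*/h,(1-t_*)/h]$. Let $\vartheta_n$ be the image of $\theta_0$. Then $[\vartheta_n]=[\theta_0]<1$, and $\vartheta_n\to0$ locally uniformly by (2). Since $nh^{2\alpha+1}=1$, the three cases take the following forms.

(a) The rescaled estimator has the law of $\Pi_{I_n}(\int\vartheta_n+W)$.

(b) The measure $\mu$ has atoms of mass $\delta_n=1/(k_nh)$ at spacing $\delta_n$, and $\zeta$ has independent $N(0,\delta_n)$ atoms. The signal is the image of $t\mapsto k_n\int_{t-1/k_n}^t\theta_0(s\vee0)\,ds$. It has seminorm at most $[\theta_0]$ and is within $\delta_n^\alpha$ of $\vartheta_n$.

(c) The measure $\mu$ has atoms of mass $\delta_n=1/(nh)$ at spacing $\delta_n$, the signal is $\vartheta_n$, and $\zeta$ has atoms $\sqrt{\delta_n}\,\epsilon_i$.

In (b) and (c) we have $\delta_n\to0$, and Assumption 4.1 holds for large $n$ with $\kappa=1-[\theta_0]$. Doob's inequality gives **(C)** for every $p$ in (b), and for $p=2$ in (c).

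Fix $R>T$ and restrict the rescaled data to $[-R,R]$. The cumulative data converge weakly, in the uniform norm, to $W-W(-R)$; in case (c) this is Donsker's theorem. By Skorokhod's representation and Theorem 1.1(ii) and (iii), the restricted estimators converge weakly to $\Pi_{[-R,R]}W$. This in turn converges to $\xi$ on $[-T,T]$ as $R\to\infty$.

By Theorem 4.3, the full and restricted estimators differ on $[-T,T]$ by more than $\eta$ with probability at most $\eta$, once $R\ge R_0$ and $n$ is large. The approximation theorem for weak convergence (Billingsley (1999), Theorem 3.2) shows that the full rescaled estimator converges weakly to $\xi$. Subtracting $\vartheta_n$ proves (i).

**Assertion (iii).** In cases (a) and (b), Proposition 4.1 applies for every $p$. Thus all moments of $h_n^{-\alpha}|\widehat\theta_n(t)-\theta_0(t)|$ are bounded, uniformly in $t\in[0,1]$ and large $n$. By (i) and uniform integrability, the $p$-th moment tends to $E|\xi(0)|^p$ for almost every $t$. Dominated convergence completes the proof. □

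**Remark.** The class in Nishiyama (1997) also imposes $\|\theta\|\le1$. In cases (a) and (b), apply Proposition 4.1 with $p>1/\alpha$ at $O(1/h_n)$ points of unit spacing in $I_n$. This gives $\|\widehat\theta_n-\theta_0\|\to0$ in probability. If $\|\theta_0\|<1$, the extra constraint is therefore inactive with probability tending to one, and the limit distribution is unchanged.
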